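# Sum-of-Squares Certificates for QCQP With Four Constraints Can Need Polynomial Degree, With an Application to Multicast Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—A homogeneous complex quadratically constrained quadratic program (QCQP) with three constraints is solved by its semidefinite programming (SDP) relaxation under standard regularity conditions. In algebraic terms, its optimal value has a sum-of-squares certificate of degree two. In this paper, we show that one more constraint can force the degree to grow polynomially with the dimension. For every sufficiently large $N$, we construct a multicast beamforming problem with four users and $N$ antennas in which no Positivstellensatz certificate of degree at most $\sqrt N/25$ bounds the minimal power to relative accuracy $N^{-27}$. The certificates may use products of constraints and denominators adapted to the instance. The channel covariance matrices have condition number at most three and entries of $O(\log N)$ bits. For four users with such well-conditioned covariances, the worst-case degree needed for relative accuracy $\epsilon$, over all $N$, is bounded above and below by positive powers of $1/\epsilon$. As a byproduct, we obtain an $\Omega(\sqrt N)$ degree bound for the real Nullstellensatz with four quadratic forms.**

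***Index Terms*—Multicast beamforming, Positivstellensatz, quadratically constrained quadratic program (QCQP), randomization, S-lemma, sum of squares.**

## I. Introduction

Many designs in signal processing are nonconvex QCQPs with many variables and few constraints. A homogeneous complex QCQP with at most three constraints has a tight SDP relaxation under standard regularity conditions, as does a real one with at most two [1]–[4]. Huang and Palomar [1] treat double-sided constraints and recover a global solution by randomization. They also point out that tightness fails in general at four complex constraints, although it survives under additional assumptions [5].

The fourth constraint does not make the problem intractable. For any fixed number of constraints, one of which is an ellipsoid, the problem can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$ [6], [7]. These algorithms rest on real algebraic elimination, so it is natural to ask whether a somewhat larger SDP would also suffice. The standard candidates come from the sum-of-squares (SOS) hierarchies [8], [9]. In their strongest form, they search for Positivstellensatz certificates [10], which allow polynomial multipliers, products of constraints, and denominators. In each fixed dimension, some fixed degree handles all four-constraint instances exactly [11]. The question is how that degree grows with the dimension.

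Earlier lower bounds do not answer this question. The linear degree bounds in [12], [13] use one quadratic constraint per variable (see also [14] on the SOS complexity of linear-algebraic principles). The results in [15], [16] exclude a single SDP representation of a whole cone of inequalities, and the convergence rates announced in [17] concern hierarchies without denominators. These obstructions occur in fixed dimension, where instance-dependent denominators remove them.

In this paper, we prove that four constraints can require degree $\Omega(\sqrt N)$. The bound holds for well-conditioned data of small bit length, and even if an inverse-polynomial error is accepted. It also holds within the multicast beamforming problem of [1], for which degree two suffices with three users. To our knowledge, no lower bound of polynomial order has been published for a fixed number of quadratic constraints. The bound concerns total degree, and hence the size of the standard dense relaxations. It does not exclude sparse certificates tailored to an instance.

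The proof is by randomization. We draw complex points that violate an unsolvable equation only at a very high frequency, which polynomials of low degree cannot detect. A Gaussian term then hides the fact that the points are not real. Refuting certificates by a linear functional, and moving a violation out of its sight, are ideas familiar from [12]. The role of two frequency variables is reminiscent of the failure of spectral factorization in two dimensions [18].

Section II formulates the problem and the certificates. Section III contains the main theorem, which Section IV applies to beamforming and Section V to the real Nullstellensatz. Section VI concludes the paper.

*Notation:* We write $j=\sqrt{-1}$, and $\Re$, $\Im$ for real and imaginary parts. The symbols $(\cdot)^*$, $(\cdot)^T$, and $(\cdot)^H$ denote conjugate, transpose, and conjugate transpose. The Euclidean norm is $\|\cdot\|$, and $\mathsf E$ is expectation. A *polynomial in* $\boldsymbol w\in\mathbb C^N$ is a real polynomial in $\Re\boldsymbol w$ and $\Im\boldsymbol w$. A *form* is a homogeneous polynomial. All statements therefore also hold for real problems in $2N$ variables.

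## II. Motivation and Problem Formulations

### A. Single-Group Multicast Beamforming

A base station with $N$ antennas sends one signal to $M$ users [1], [19]. Let $\boldsymbol R_m\succ\boldsymbol 0$ be the channel covariance of user $m$, divided by the product of the noise power and the required signal-to-noise ratio. The minimal transmit power is

$$
v^\star=\min_{\boldsymbol w\in\mathbb C^N}\ \|\boldsymbol w\|^2\quad\text{subject to}\quad \boldsymbol w^H\boldsymbol R_m\boldsymbol w\ge1,\quad m=1,\ldots,M. \tag{1}
$$

We call (1) *well conditioned* if $\frac12\boldsymbol I\preceq\boldsymbol R_m\preceq\frac32\boldsymbol I$ for all $m$. In that case, $2/3\le v^\star\le2$.

### B. Certificates of a Lower Bound

Consider minimizing a polynomial $f$ subject to $g_1,\ldots,g_M\ge0$. For $S\subseteq\{1,\ldots,M\}$, put $g_S=\prod_{m\in S}g_m$. A *certificate for the bound* $\gamma$ is a polynomial identity

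$$
(f-\gamma)\sum_S\sigma'_Sg_S=(f-\gamma)^{2k}+\sum_S\sigma_Sg_S, \tag{2}
$$

where $k\ge0$ is an integer and all $\sigma_S,\sigma'_S$ are SOS. Its *degree* is the largest degree among $(f-\gamma)\sigma'_Sg_S$, $\sigma_Sg_S$, and $(f-\gamma)^{2k}$.

Identity (2) implies $f\ge\gamma$ on the feasible set. Conversely, every valid bound has a certificate [10]. For fixed $\gamma$, $k$, and degree, finding one is an SDP feasibility problem. The hierarchy of [8] is a special case: if $f-\gamma'=\sum_S\sigma_Sg_S$, then each $\gamma<\gamma'$ has a certificate of the same degree with $k=0$.

For (1) with $M\le3$, the SDP relaxation and its dual are strictly feasible, and the relaxation is tight [1, Propositions 3.1, 3.2, and 3.4]. A dual solution gives

$$
\|\boldsymbol w\|^2-v^\star=\boldsymbol w^H\boldsymbol Z\boldsymbol w+\sum_m\lambda_m(\boldsymbol w^H\boldsymbol R_m\boldsymbol w-1),
\qquad \boldsymbol Z\succeq\boldsymbol0,\quad\lambda_m\ge0.
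$$

Thus, with three users, every $\gamma<v^\star$ has a certificate of degree two.

## III. A Degree Lower Bound via Randomization

Throughout this section, $N\ge2\cdot10^6$, and $n$ is the largest even integer with $6(2n+1)^2+3\le N$. Then $n\ge256$ and $24n^2\le N\le25n^2$. We set

$$
D=\frac n2-1,\qquad \delta=n^{-16},\qquad \kappa=n^{-38},\qquad \tau=\kappa\delta=n^{-54}. \tag{3}
$$

*Theorem 3.1:* There are four Hermitian forms $\phi_1,\ldots,\phi_4$ on $\mathbb C^N$, with rational coefficients of $O(\log N)$ bits and $|\phi_m(\boldsymbol w)|\le10\|\boldsymbol w\|^2$, that have the following properties.

1. For every $\boldsymbol w$, $\max_m\phi_m(\boldsymbol w)\ge0$.
2. Let $\psi_m=-\phi_m-\tau\|\boldsymbol w\|^2$. If $2d\le\sqrt N/25+1$, there are no SOS forms $\sigma_S$ of degree $2d-2|S|$ such that

$$
\|\boldsymbol w\|^{2d}+\sum_{S\subseteq\{1,2,3,4\}}\sigma_S\prod_{m\in S}\psi_m=0. \tag{4}
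$$

In words, the four inequalities $\psi_m\ge0$ are inconsistent on the unit sphere with margin $\tau$, yet they have no refutation of low degree. The next three subsections prove the theorem.

### A. The Four Hermitian Forms

Let $\mathcal T_n$ be the space of real trigonometric polynomials in $(\alpha,\beta)$ of degree at most $n$ in each variable, with the normalized $L^2$ norm. Let $\mathcal T_n^{\mathbb C}$ be its complexification. We identify an element with its coefficient vector in the orthonormal Hartley basis

$$
(\cos k\alpha+\sin k\alpha)(\cos l\beta+\sin l\beta),\qquad |k|,|l|\le n.
$$

In this basis, multiplication by the sine or cosine of either variable has entries in $\{0,\pm\frac12\}$.

The construction encodes the equation

$$
\sin(\alpha-\theta_1)\,a(\alpha,\beta)+\sin(\beta-\theta_2)\,b(\alpha,\beta)\equiv1 \tag{5}
$$

in the unknowns $\boldsymbol\theta=(\theta_1,\theta_2)$ and $a,b\in\mathcal T_n$. It has no solution, as one sees by setting $(\alpha,\beta)=\boldsymbol\theta$. That argument, however, has degree of order $n$ in the unknowns.

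Partition $\boldsymbol w\in\mathbb C^N$ into three blocks $\boldsymbol x_i=(\xi_i,\eta_i)\in(\mathcal T_n^{\mathbb C})^2$ for $i=0,1,2$, a vector $\boldsymbol y\in\mathbb C^2$, a scalar $z\in\mathbb C$, and any remaining unused coordinates. Define the linear map $\boldsymbol B:\mathbb C^N\to\mathcal T_{n+1}^{\mathbb C}$ by

$$
\boldsymbol B\boldsymbol w=\xi_0\sin\alpha-\xi_1\cos\alpha+\eta_0\sin\beta-\eta_2\cos\beta-z. \tag{6}
$$

With $\zeta=\Re(\boldsymbol x_0^H\boldsymbol x_1)+j\Re(\boldsymbol x_0^H\boldsymbol x_2)$, define a matrix $\boldsymbol Q$ and Hermitian forms $h_0,\ldots,h_3$ by

$$
\boldsymbol Q=\begin{bmatrix}\|\boldsymbol x_0\|^2&\zeta^*\\ \zeta&\|\boldsymbol x_1\|^2+\|\boldsymbol x_2\|^2\end{bmatrix},
\qquad
\boldsymbol Q-\boldsymbol y\boldsymbol y^H=\begin{bmatrix}h_0+h_3&h_1-jh_2\\h_1+jh_2&h_0-h_3\end{bmatrix}. \tag{7}
$$

Let $\boldsymbol h=[h_1,h_2,h_3]^T$. Let $\boldsymbol v_1,\ldots,\boldsymbol v_4$ be the vectors in $\{\pm1\}^3$ whose entries have product one. The forms in Theorem 3.1 are

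$$
\phi_m=h_0+2\boldsymbol v_m^T\boldsymbol h+\|\boldsymbol B\boldsymbol w\|^2+\kappa\left(\delta\|\boldsymbol w\|^2-|z|^2\right). \tag{8}
$$

Their coefficients are rational and have $O(\log N)$ bits.

*Lemma 3.2:* For all $\boldsymbol w$, we have $|\phi_m(\boldsymbol w)|\le10\|\boldsymbol w\|^2$ and $\max_m\phi_m(\boldsymbol w)\ge0$.

*Proof:* See Appendix A. ■

### B. A Randomization Procedure for Equation (5)

Write $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$. Let $\mathcal P_k$ consist of the real polynomials of degree at most $k$ in $c_1,s_1,c_2,s_2$ and the coefficients of $a,b\in\mathcal T_n$. We evaluate them at complex $a,b$ by direct substitution, without conjugation. Put

$$
u_1=\sin(\alpha-\theta_1),\qquad u_2=\sin(\beta-\theta_2),\qquad r=u_1a+u_2b-1.
$$

The coefficients $r_\nu$ of the residual $r$ belong to $\mathcal P_2$.

We approximate $1/u_i$ by the one-sided geometric sums

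$$
K_1=2j\sum_{l=0}^{n/2-1}e^{j(2l+1)(\theta_1-\alpha)},\qquad
K_2=2j\sum_{l=0}^{n/2-1}e^{j(2l+1)(\theta_2-\beta)}.
$$

They satisfy $\|K_i\|^2=2n$ and, by telescoping,

$$
u_iK_i=1-E_i,\qquad E_1=e^{jn(\theta_1-\alpha)},\quad E_2=e^{jn(\theta_2-\beta)}. \tag{9}
$$

---

**Algorithm 1** Randomization procedure for equation (5)

**Input:** An even integer $n\ge256$.

**Output:** Angles $\boldsymbol\theta$ and a pair $\hat a,\hat b\in\mathcal T_n^{\mathbb C}$.

1. Draw $\theta_1,\theta_2$ independently and uniformly from $[0,2\pi)$.
2. Independently, draw $g\in\mathcal T_{n-1}$ with independent real Gaussian coefficients of mean zero and standard deviation $n^4$.
3. Output $\boldsymbol\theta$, $\hat a=u_2g+K_1$, and $\hat b=-u_1g$.

---

For $p\in\mathcal P_k$, define

$$
\hat p(\boldsymbol\theta,g)=p(\boldsymbol\theta,\hat a,\hat b),\qquad \ell(p)=\Re\,\mathsf E[\hat p].
$$

The function $\hat p$ is a polynomial of degree at most $k$ in $g$ and a trigonometric polynomial in $\boldsymbol\theta$. From now on, *frequency* always refers to $\boldsymbol\theta$. Each substituted variable has $\theta_1$-frequencies at least $-1$ and $\theta_2$-frequencies in $[-1,1]$. Therefore,

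$$
\text{the frequencies of }\hat p\text{ lie in }[-k,\infty)\times[-k,k]. \tag{10}
$$

The Gaussian term cancels in the residual, which equals $-E_1$ and has $\theta_1$-frequency $n$. By (10),

$$
\ell(r_\nu p)=0\qquad\text{for all }\nu\text{ and all }p\in\mathcal P_{n-1}. \tag{11}
$$

So $\ell$ treats (5) as satisfied. The difficulty is that $\hat p$ is complex, so $\ell(p^2)$ could be negative. The next lemma shows that the low-frequency part of $\hat p$ is almost real. Let $\Pi$ be the orthogonal projection onto the frequencies in $[-D,D]^2$, and write $\|F\|_2^2=\mathsf E|F|^2$.

*Lemma 3.3:* If $p\in\mathcal P_D$ and $F=\Pi\hat p$, then $\|\Im F\|_2\le\frac12n^{-2}\|F\|_2$.

*Proof:* See Appendix B. ■

The idea is that the error $E_1$ can be exchanged for $E_2$ by a translation of $g$ that is small relative to its standard deviation. The same is true of the conjugate error $E_1^*$. Thus the second frequency variable connects $F$ to $F^*$.

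To return to the variables of (8), define

$$
\begin{gathered}
(t_0,t_1,t_2)=(c_1c_2,\ s_1c_2,\ c_1s_2),\qquad \boldsymbol x=(c_1a,\ c_2b),\\
V=\boldsymbol x^T\boldsymbol x\in\mathcal P_4,\qquad W=t_0^2+2(t_0^2+t_1^2+t_2^2)V\in\mathcal P_8.
\end{gathered} \tag{12}
$$

*Proposition 3.4:* For every $p\in\mathcal P_{D-8}$,

$$
\ell(p^2)\ge0\qquad\text{and}\qquad\ell\big((t_0^2-2\delta W)p^2\big)\ge0.
$$

*Proof:* See Appendix C. ■

### C. Proof of the Lower Bound

Let $G=|z|^2-2\delta\|\boldsymbol w\|^2$.

*Proposition 3.5:* Suppose that $2d\le\sqrt N/25+1$. There is a linear functional $\Lambda$ on the polynomials in $\boldsymbol w$ of degree at most $2d$ with the following properties, whenever the arguments have degree at most $2d$.

1. $\Lambda(qp)=0$ for $q\in\{h_0,h_1,h_2,h_3,\|\boldsymbol B\boldsymbol w\|^2\}$ and every polynomial $p$.
2. $\Lambda(\sigma)\ge0$ and $\Lambda(G\sigma)\ge0$ for every SOS polynomial $\sigma$.
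3. $\Lambda(\|\boldsymbol w\|^{2d})>0$.

*Proof:* See Appendix D. ■

*Proof of Theorem 3.1:* By Lemma 3.2, it remains to exclude (4). From (3) and (8),

$$
\psi_m=\kappa G-h_0-2\boldsymbol v_m^T\boldsymbol h-\|\boldsymbol B\boldsymbol w\|^2.
$$

Proposition 3.5 therefore gives

$$
\Lambda\Big(\sigma_S\prod_{m\in S}\psi_m\Big)=\kappa^{|S|}\Lambda(\sigma_SG^{|S|})\ge0,
$$

where even powers of $G$ are absorbed into the SOS factor. Hence $\Lambda$ is strictly positive on the left side of (4), which cannot be zero. ■

## IV. Application to the Multicast Beamforming Problem (1)

### A. Four Users

*Theorem 4.1:* For every $N\ge2\cdot10^6$, there is a well-conditioned instance of (1) with four users and rational data of $O(\log N)$ bits per entry for which no bound $\gamma\ge(1-N^{-27})v^\star$ has a certificate of degree at most $\sqrt N/25$.

*Proof:* Define $\boldsymbol R_m$ by

$$
\boldsymbol w^H\boldsymbol R_m\boldsymbol w=\|\boldsymbol w\|^2-\phi_m(\boldsymbol w)/20.
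$$

By Lemma 3.2, the instance is well conditioned and $v^\star\ge1$. Put $\gamma_0=(1+\tau/20)^{-1}$. Since $N\ge24n^2$, we have

$$
\gamma_0<1-\tau/40<1-N^{-27}\le\gamma.
$$

Suppose that (2) holds with degree at most $\sqrt N/25$, and round its degree up to an even number $2d$. On the sphere $\|\boldsymbol w\|^2=\gamma_0$, the factor $f-\gamma$ is a negative constant. Moving all terms to one side and normalizing gives, on that sphere,

$$
1+\sum_S\tilde\sigma_Sg_S=0, \tag{13}
$$

with $\tilde\sigma_S$ SOS and all terms of degree at most $2d$.

Average (13) over $\pm\boldsymbol w$. This replaces each square $p^2$ by the sum of the squares of the even and odd parts of $p$. The SOS form $\omega=\|\boldsymbol w\|^2/\gamma_0$ equals one on the sphere, so we may make the following changes:

- multiply the homogeneous components of each even or odd part by powers of $\omega$, so that the part becomes a form;
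- replace $g_m$ by $\boldsymbol w^H\boldsymbol R_m\boldsymbol w-\omega=\psi_m/20$;
- multiply each term by a power of $\omega$, so that it has degree $2d$.

The resulting form vanishes on the sphere and hence everywhere. Up to a positive factor, this is an identity (4), contrary to Theorem 3.1. ■

The proof also applies if we add a power budget $\|\boldsymbol w\|^2\le P$ with $P\ge2$, or make the constraints double-sided with upper bounds of at least $3$. These additions leave $v^\star$ unchanged, and each new constraint agrees with an SOS on the sphere used above.

Consequently, the dense SOS hierarchy needs matrices of order $\binom{2N+d}{d}=\exp(\Omega(\sqrt N\log N))$ to reach relative accuracy $N^{-27}$ on these instances. With the power budget added, the algorithm of [7] reaches that accuracy in polynomial time.

Covariances of high rank are essential here. If all four have rank one, problem (1) reduces to dimension at most four.

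### B. Degree Versus Accuracy

A polynomial loss in accuracy is unavoidable in Theorem 4.1. This follows from the standard conditioning method [20], [21] combined with Gaussian randomization. We include the argument for completeness.

*Proposition 4.2:* For every well-conditioned instance of (1) and every $\epsilon\in(0,1)$, the bound $(1-\epsilon)v^\star$ has a certificate of degree $O(M^2\epsilon^{-4})$, independently of $N$.

*Proof:* See Appendix E. ■

*Corollary 4.3:* Let $\Delta_M(\epsilon)$ be the least degree that suffices to certify $(1-\epsilon)v^\star$ for all well-conditioned instances of (1) with $M$ users and any number of antennas. Then $\Delta_3(\epsilon)\le2$. There are absolute constants $C_1,C_2>0$ such that, for all sufficiently small $\epsilon$,

$$
C_1\epsilon^{-1/54}\le\Delta_4(\epsilon)\le C_2\epsilon^{-4}.
$$

*Proof:* Use Section II.B, Proposition 4.2, and Theorem 4.1 with $N=\lfloor\epsilon^{-1/27}\rfloor$. ■

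## V. A Lower Bound for the Real Nullstellensatz

If a polynomial vanishes at all complex zeros of four quadratic polynomials, then a fixed power of it lies in their ideal, whatever the number of variables [22]. The corresponding homogeneous certificates for real zeros have no such bound.

*Corollary 5.1:* For $N\ge2\cdot10^6$, there are Hermitian forms $q_0,\ldots,q_3$ on $\mathbb C^{N+1}$ with

$$
N^{-27}\|\boldsymbol v\|^2\le\max_i|q_i(\boldsymbol v)|\le10\|\boldsymbol v\|^2
$$

such that every identity of forms of degree $2d$,

$$
\|\boldsymbol v\|^{2d}+\sigma=\sum_{i=0}^3p_iq_i,\qquad\sigma\ \text{SOS}, \tag{14}
$$

has $2d>\sqrt N/25$.

*Proof:* Write $\boldsymbol v=(\boldsymbol w,u)$. Take

$$
q_0=h_0+\|\boldsymbol B\boldsymbol w\|^2-\kappa G+|u|^2,\qquad q_i=h_i\quad(i=1,2,3).
$$

The upper estimate follows from the bounds at the start of Appendix A. By (15) below, $q_0+\|\boldsymbol h\|\ge\tau\|\boldsymbol v\|^2$. Thus $\max_i|q_i|\ge\tau\|\boldsymbol v\|^2/3$, which gives the lower estimate.

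Suppose that (14) holds with $2d\le\sqrt N/25$. Restrict $u$ to be real, average over $\pm u$, and replace $u^2$ by $\kappa G$. The left side becomes $\|\boldsymbol w\|^{2d}+\sigma_0+G\sigma_1$ with $\sigma_0,\sigma_1$ SOS. The right side becomes a polynomial combination of $h_0,\ldots,h_3$ and $\|\boldsymbol B\boldsymbol w\|^2$. Applying $\Lambda$ from Proposition 3.5 gives a contradiction. ■

## VI. Conclusion

The limit of three constraints for complex QCQP is not overcome by any SOS certificate of degree $o(\sqrt N)$, even with denominators. The obstruction already occurs in well-conditioned four-user multicast beamforming at inverse-polynomial accuracy. We have not optimized the constants or the exponent $27$. We do not know whether $\sqrt N$ is the worst-case order for four constraints, and our construction does not cover three real constraints.

## Appendix

### A. Proof of Lemma 3.2

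*Proof:* By homogeneity, assume $\|\boldsymbol w\|=1$. Equation (7) gives $|h_i|\le1/2$ for $i=0,\ldots,3$. Equation (6) and the Cauchy–Schwarz inequality give $\|\boldsymbol B\boldsymbol w\|^2\le5$. Hence $|\phi_m|\le\frac12+3+5+1<10$.

Next,

$$
\det\boldsymbol Q=\sum_{i=1}^2\left(\|\boldsymbol x_0\|^2\|\boldsymbol x_i\|^2-\big(\Re(\boldsymbol x_0^H\boldsymbol x_i)\big)^2\right).
$$

Each summand is the determinant of the real Gram matrix of $\boldsymbol x_0,\boldsymbol x_i$, so it is nonnegative. Thus $\boldsymbol Q\succeq\boldsymbol0$. Let $\lambda$ be its least eigenvalue. Since $\operatorname{tr}\boldsymbol Q\le1$, both Gram determinants are at most $\lambda$, and both Gram matrices have least eigenvalue at most $\sqrt\lambda$. There are therefore angles $\theta_1,\theta_2$ with

$$
\|\boldsymbol x_0\sin\theta_i-\boldsymbol x_i\cos\theta_i\|\le\lambda^{1/4},\qquad i=1,2.
$$

Every $q\in\mathcal T_{n+1}^{\mathbb C}$ satisfies $|q(\alpha,\beta)|\le(2n+3)\|q\|$. Evaluating (6) at $(\theta_1,\theta_2)$ gives

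$$
|z|\le(2n+3)\big(\|\boldsymbol B\boldsymbol w\|+2\lambda^{1/4}\big).
$$

Put $e=\lambda+\|\boldsymbol B\boldsymbol w\|^2$. If $e\ge\kappa$, then $e\ge\kappa|z|^2$. Otherwise, $|z|\le7n\kappa^{1/4}\le n^{-8}$, so $|z|^2\le\delta$. In both cases, $e+\kappa(\delta-|z|^2)\ge0$.

The largest eigenvalue of $\boldsymbol Q-\boldsymbol y\boldsymbol y^H$ is $h_0+\|\boldsymbol h\|$. Testing on a unit vector orthogonal to $\boldsymbol y$ shows that it is at least $\lambda$. Hence, for all $\boldsymbol w$,

$$
h_0+\|\boldsymbol h\|+\|\boldsymbol B\boldsymbol w\|^2+\kappa(\delta\|\boldsymbol w\|^2-|z|^2)\ge0. \tag{15}
$$

Finally, choose $\boldsymbol v_m$ to match the signs of the two entries of $\boldsymbol h$ that are largest in modulus. Then $\boldsymbol v_m^T\boldsymbol h\ge\max_{1\le i\le3}|h_i|\ge\|\boldsymbol h\|/2$. Together with (15), this gives $\phi_m\ge0$. ■

### B. Proof of Lemma 3.3

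*Proof:* Define

$$
\tilde p=p(\boldsymbol\theta,\ u_2g,\ -u_1g+K_2).
$$

We show that both $F$ and $F^*$ are close to $\Pi\tilde p$.

Let $\chi=K_1K_2\in\mathcal T_{n-1}^{\mathbb C}$. Let $T$ be the substitution $g\mapsto g-\chi$, acting on polynomials in $g$. By (9), it changes $(\hat a,\hat b)$ into

$$
(u_2g+K_1E_2,\ \ -u_1g+K_2-K_2E_1). \tag{16}
$$

Expand $T\hat p-\tilde p$ using (16). Each term is a product of at most $D$ factors, and all their frequencies are at least $-1$ in both variables. At least one factor is a coefficient of $K_1E_2$ or $K_2E_1$, which has frequency $n$ in one variable. In that variable, the term has frequencies at least $n-D>D$. Therefore $\Pi T\hat p=\Pi\tilde p$.

By (10), all $\theta_1$-frequencies of $\hat p-F$ exceed $D$. The coefficients of $\chi$ have positive $\theta_1$-frequencies, so $T$ preserves this property. Hence $\Pi T(\hat p-F)=0$, and

$$
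\Pi TF=\Pi\tilde p. \tag{17}
$$

Since $p$ and $g$ are real, $\hat p^*$ is obtained from $\hat p$ by replacing $K_1$ with $K_1^*$. Also, $\Pi\hat p^*=F^*$. Let $T'$ be the substitution $g\mapsto g-K_1^*K_2$. The preceding argument applies with $K_1^*,E_1^*$ in place of $K_1,E_1$ and with the signs of the $\theta_1$-frequencies reversed. It gives

$$
\Pi T'F^*=\Pi\tilde p. \tag{18}
$$

Subtracting (17) and (18), and using that $\Pi$ is a contraction which fixes $F$ and $F^*$, we obtain

$$
2\|\Im F\|_2\le\|TF-F\|_2+\|T'F^*-F^*\|_2. \tag{19}
$$

It remains to estimate the translations. The orthonormal Hermite polynomials for a standard Gaussian satisfy

$$
H_k'=\sqrt k\,H_{k-1},\qquad xH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}. \tag{20}
$$

Thus, on polynomials in $g$ of degree at most $D$, differentiation along a real unit vector has Gaussian $L^2$ operator norm at most $\sqrt D/n^4$.

Fix $\boldsymbol\theta$. Since $\|\chi\|=2n$, splitting $\chi$ into real and imaginary parts shows that the directional derivative $\partial_\chi$ has norm at most

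$$
4n\sqrt D/n^4\le4n^{-5/2}\le n^{-2}/4.
$$

By Taylor's formula, $T=\exp(-\partial_\chi)$. Hence $\|T-I\|\le\exp(n^{-2}/4)-1\le n^{-2}/2$. The same bound holds for $T'$. Both bounds are uniform in $\boldsymbol\theta$, so (19) proves the lemma. ■

### C. Proof of Proposition 3.4

*Proof:* Let $F=\Pi\hat p$ and $q\in\mathcal P_8$. The $\theta_1$-frequencies of $\hat p-F$ exceed $D$. Those of $\hat q(\hat p+F)$ are at least $-8-(D-8)=-D$. Their product therefore has mean zero, and

$$
\ell(qp^2)=\Re\,\mathsf E[\hat qF^2]. \tag{21}
$$

For $q=1$, Lemma 3.3 gives $\ell(p^2)=\|F\|_2^2-2\|\Im F\|_2^2\ge0$.

For $q=t_0^2$, we need a lower bound on multiplication by a cosine. Let $U$ be a trigonometric polynomial in $\theta$ of degree at most $D$, and put $Y=2U\cos\theta$. Their Fourier coefficients satisfy $Y_k=U_{k-1}+U_{k+1}$, so

$$
U_k=\sum_{l=0}^{D}(-1)^lY_{k-1-2l},\qquad |k|\le D.
$$

It follows that $\|U\|_2\le(D+1)\|Y\|_2=n\|U\cos\theta\|_2$. Applying this in both variables gives $\|t_0F\|_2\ge n^{-2}\|F\|_2$. Since $t_0$ is real and $|t_0|\le1$, (21) and Lemma 3.3 yield

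$$
\ell(t_0^2p^2)\ge\|t_0F\|_2^2-2\|\Im F\|_2^2\ge\tfrac12n^{-4}\|F\|_2^2. \tag{22}
$$

For $q=W$, note that $t_0^2+t_1^2+t_2^2=1-s_1^2s_2^2\le1$. Moreover, $\|\hat a\|\le\|g\|+\sqrt{2n}$ and $\|\hat b\|\le\|g\|$. Therefore

$$
|\hat W|\le1+8n+6\|g\|^2.
$$

By (20), each of the fewer than $4n^2$ coefficients $g_\nu$ satisfies

$$
\|g_\nu F\|_2^2\le4(D+1)n^8\|F\|_2^2=2n^9\|F\|_2^2.
$$

Thus (21) gives

$$
|\ell(Wp^2)|\le(1+8n+48n^{11})\|F\|_2^2\le50n^{11}\|F\|_2^2. \tag{23}
$$

Combining (22) and (23), and using $n\ge256$, we conclude that

$$
\ell\big((t_0^2-2\delta W)p^2\big)\ge\left(\tfrac12n^{-4}-100n^{-5}\right)\|F\|_2^2\ge0.\qquad■
$$

### D. Proof of Proposition 3.5

*Proof:* Since $\sqrt N\le5n$, we have $2d\le n/5+1$. This implies $4d\le D-8$ and $8d<n$.

Introduce a real variable $\rho$ subject to $\rho^2=V$. With the notation of (12), substitute

$$
\boldsymbol x_i=t_i\boldsymbol x\quad(i=0,1,2),\qquad
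\boldsymbol y=\rho\,[t_0,\ t_1+jt_2]^T,\qquad z=t_0, \tag{24}
$$

and set the unused coordinates to zero. Here $a,b$ are real, so (24) expresses each real coordinate of $\boldsymbol w$ as a real polynomial.

If $\rho$ is assigned degree two, each of these polynomials has degree at most four. A polynomial $p$ of degree $k$ in $\boldsymbol w$ therefore becomes $p_0+p_1\rho$, with uniquely determined $p_0\in\mathcal P_{4k}$ and $p_1\in\mathcal P_{4k-2}$. Define $\Lambda(p)=\ell(p_0)$.

Under (24), we have $\boldsymbol Q=\boldsymbol y\boldsymbol y^H$, so $h_0,\ldots,h_3$ become zero. Since $t_1c_1=t_0s_1$ and $t_2c_2=t_0s_2$, the vector $\boldsymbol B\boldsymbol w$ becomes $t_0r$. Hence $\|\boldsymbol B\boldsymbol w\|^2$ becomes $t_0^2\sum_\nu r_\nu^2$. Property 1 follows from (11) and $8d<n$.

Next, $\|\boldsymbol w\|^2$ becomes $W$, and $G$ becomes $t_0^2-2\delta W$. If $\deg p\le d$, the part of $p^2$ that is free of $\rho$ is

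$$
p_0^2+Vp_1^2=p_0^2+\sum_\nu(x_\nu p_1)^2,
$$

where $x_\nu$ are the coordinates of $\boldsymbol x$. This is a sum of squares of elements of $\mathcal P_{4d}\subseteq\mathcal P_{D-8}$. Property 2 follows from Proposition 3.4.

Finally, $\|\boldsymbol w\|^{2d}-(\Re z)^{2d}$ is SOS. Hence $\Lambda(\|\boldsymbol w\|^{2d})\ge\mathsf E[t_0^{2d}]>0$. ■

### E. Proof of Proposition 4.2

*Proof:* Regard $\boldsymbol w$ as a real vector. Put $\gamma=(1-\epsilon)v^\star$ and $g_0=\gamma-\|\boldsymbol w\|^2$. Let $\mathcal C_d$ be the cone of sums $\sum_{S\subseteq\{0,\ldots,M\}}\sigma_Sg_S$, with $\sigma_S$ SOS and all terms of degree at most $2d$. Set

$$
\vartheta=\epsilon^2/(1000M),\qquad d=\lceil32/\vartheta^2\rceil+2.
$$

The relation $-1\in\mathcal C_d$ is a certificate (2) with $k=0$. Suppose that it fails. Then some nonzero linear functional $L$ is nonnegative on $\mathcal C_d$. Because of the ball constraint $g_0$, for each monomial $p$ of degree at most $2d$ there is a constant $C$ with $C\pm p\in\mathcal C_d$. Hence $L(1)>0$, and we normalize $L(1)=1$.

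Define $\boldsymbol\mu=L(\boldsymbol w)$ and $\boldsymbol\Sigma=L(\boldsymbol w\boldsymbol w^T)-\boldsymbol\mu\boldsymbol\mu^T$. Then $\boldsymbol\Sigma\succeq\boldsymbol0$ and $\|\boldsymbol\mu\|^2+\operatorname{tr}\boldsymbol\Sigma\le2$.

Suppose that $\boldsymbol\Sigma$ has a unit eigenvector $\boldsymbol e$ with eigenvalue greater than $\vartheta$. The identity

$$
4(2\pm\boldsymbol e^T\boldsymbol w)=\|\boldsymbol w\pm2\boldsymbol e\|^2+(4-\gamma)+g_0
$$

shows that the functionals

$$
L_\pm(p)=\frac{L\big((2\pm\boldsymbol e^T\boldsymbol w)p\big)}{2\pm\boldsymbol e^T\boldsymbol\mu}
$$

are normalized and nonnegative on $\mathcal C_{d-1}$. Their means are $\boldsymbol\mu_\pm=\boldsymbol\mu\pm\boldsymbol\Sigma\boldsymbol e/(2\pm\boldsymbol e^T\boldsymbol\mu)$. These average to $\boldsymbol\mu$ with weights $(2\pm\boldsymbol e^T\boldsymbol\mu)/4$, and each is at distance at least $\vartheta/4$ from $\boldsymbol\mu$. One of them therefore has squared norm at least $\|\boldsymbol\mu\|^2+\vartheta^2/16$.

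Replace $L$ by the corresponding functional and repeat. After at most $32/\vartheta^2$ steps, we reach a normalized functional that is nonnegative on $\mathcal C_1$ and has $\boldsymbol\Sigma\preceq\vartheta\boldsymbol I$.

Draw $\boldsymbol w$ from the Gaussian distribution with this mean and covariance. Then $\mathsf E[g_m]\ge0$ for $m=0,\ldots,M$. For a symmetric matrix $\boldsymbol A$ of spectral norm at most $3/2$,

$$
\operatorname{Var}(\boldsymbol w^T\boldsymbol A\boldsymbol w)
=2\operatorname{tr}\big((\boldsymbol A\boldsymbol\Sigma)^2\big)+4\boldsymbol\mu^T\boldsymbol A\boldsymbol\Sigma\boldsymbol A\boldsymbol\mu\le18\vartheta.
$$

Since $450(M+1)\vartheta/\epsilon^2<1$, Chebyshev's inequality gives a point with $g_m\ge-\epsilon/5$ for all $m$. Dividing it by $\sqrt{1-\epsilon/5}$ makes it feasible for (1). As $v^\star\ge2/3$, its power is at most

$$
\frac{(1-\epsilon)v^\star+\epsilon/5}{1-\epsilon/5}\le\frac{1-7\epsilon/10}{1-\epsilon/5}\,v^\star<v^\star,
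$$

which is a contradiction. ■

## References

[1] Y. Huang and D. P. Palomar, "Randomized algorithms for optimal solutions of double-sided QCQP with applications in signal processing," *IEEE Trans. Signal Process.*, vol. 62, no. 5, 2014.

[2] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, no. 2, 2003.

[3] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, no. 3, 2007.

[4] A. Beck and Y. C. Eldar, "Strong duality in nonconvex quadratic optimization with two quadratic constraints," *SIAM J. Optim.*, vol. 17, no. 3, 2006.

[5] W. Ai, Y. Huang, and S. Zhang, "New results on Hermitian matrix rank-one decomposition," *Math. Program.*, vol. 128, 2011.

[6] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.*, vol. 10, 1993.

[7] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

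[8] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, no. 3, 2001.

[9] P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," *Math. Program.*, vol. 96, 2003.

[10] G. Stengle, "A Nullstellensatz and a Positivstellensatz in semialgebraic geometry," *Math. Ann.*, vol. 207, 1974.

[11] H. Lombardi, D. Perrucci, and M.-F. Roy, "An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem," *Mem. Amer. Math. Soc.*, vol. 263, 2020.

[12] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

[13] G. Blekherman, J. Gouveia, and J. Pfeiffer, "Sums of squares on the hypercube," *Math. Z.*, vol. 284, 2016.

[14] D. Kunisky and X. Yu, "The sum-of-squares complexity of linear-algebraic principles," arXiv:2611.05250, 2026.

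[15] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, no. 1, 2018.

[16] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$," *Commun. Math. Phys.*, vol. 386, 2021.

[17] A. Taveira Blomenhofer *et al.*, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[18] W. Rudin, "The extension problem for positive-definite functions," *Illinois J. Math.*, vol. 7, 1963.

[19] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, 2006.

[20] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. IEEE FOCS*, 2011.

[21] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. ACM STOC*, 2017.

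[22] Z. Jelonek, "On the effective Nullstellensatz," *Invent. Math.*, vol. 162, 2005.
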